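# Byzantine-robust Histogram Estimation from Shuffled Batches: Tight Error under Input Poisoning on Large Domains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When every user holds $k$ records and a fraction $\alpha$ of the users are Byzantine, a trusted curator can estimate a histogram to $\ell_1$ error $O(\alpha/\sqrt k)$ by screening the users' batches. A private shuffle hides the batches. We determine how much of this gain survives.

Let $D$ be the effective number of bins of a smooth histogram, and let each round query $n=D^r$ fresh users, with $r\ge 50$. We consider small $\alpha$ and $\delta$, a privacy budget $\epsilon\in[1/D,1]$, and Byzantine users who falsify their inputs. We allow every private single-message protocol with at most $n$ padding messages, and every multi-message protocol whose privacy does not rely on other users.

For $D\ge \mathrm{poly}(k/\alpha)$, the optimal one-round error is $\Theta(\alpha/r+\alpha/\sqrt k)$. For $D\ge\exp(\mathrm{poly}(k/\alpha))$, the optimal two-round error is $\Theta(\alpha/r^{3/2}+\alpha/\sqrt k)$. For $D\ge(12k)^{4R}$, every $R$-round protocol has error $\Omega(\alpha/(Rr)^{3/2})$. On such domains, matching the curator therefore takes $D^{\Theta(k^{1/2})}$ users in one round and $D^{\Theta(k^{1/3})}$ users in any fixed larger number of rounds. The exponent $1/3$ comes from the polynomial method for quantum collision finding, although all protocols and attacks are classical.

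## 1 INTRODUCTION

Differential privacy (DP) lets an analyzer learn aggregate statistics without learning much about any individual. The shuffle model [8, 12] provides it without a trusted curator by mixing the users' randomized messages before the analyzer sees them.

Mixing also protects dishonest users. Wang et al. [30] observe that the usual methods for detecting malicious users stop working after a shuffle. In their Byzantine-robust shuffle model (BRSM), the shuffler pads the messages to preserve privacy, and the analyzer uses smoothness to detect corrupted bins. Their observation concerns existing detection methods. It leaves open whether a better protocol could recover the benefit of detecting users.

This question has a precise form when each user holds a *batch* of $k$ records, such as the pick-up times of one taxi. There are two benchmarks.

- **Without detection.** If all records are pooled, Byzantine users can move the histogram by $\Theta(\alpha)$.
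- **With detection.** If the batches are visible, the optimal error is $\Theta(\alpha/\sqrt k)$, as shown by Qiao and Valiant [28]. A differentially private curator attains the same error with polynomially many users (Appendix A.5).

In this paper, we locate the shuffle model between these benchmarks. With $D^r$ users, the analyzer can learn the joint distribution of about $r$ records of a batch. On large domains it can learn little more. Its power is therefore governed by polynomials of degree about $r$. In one round, the limit is how accurately such polynomials estimate a proportion. In two or more rounds, the limit is how well they find a collision.

Our contributions are as follows. They hold for the protocols and parameters of Section 2, where each user takes part in one round.

- We construct the hidden cluster attack, which only falsifies inputs. If $D\ge(12k)^{4R}$, it forces error $\Omega(\alpha/(Rr)^{3/2})$ in $R$ rounds, and $\Omega(\alpha/r)$ when $R=1$. With polynomially many users and a constant number of rounds, the error is thus $\Omega(\alpha)$, as if there were no detection.
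- We give a one-round protocol, MF, with error $O(\alpha/r+\alpha/\sqrt k)$ against falsified inputs.
- We give a two-round protocol, MF\*, with error $O(\alpha/r^{3/2}+\alpha/\sqrt k)$ against falsified inputs, provided that $D\ge\exp((k/\alpha)^{10})$.

For every fixed number of rounds, these bounds match up to constant factors. MF and MF\* establish tightness and are not computationally efficient.

Section 2 defines the problem and states the main theorem. Section 3 presents the threat model and the attack. Section 4 describes the defense framework, and Sections 5 and 6 present MF and MF\*. Section 7 reviews related work and Section 8 concludes. The proofs are in the appendix.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

**Table 1: Notations**

| Symbol | Description |
|---|---|
| $f$ | the true histogram, a probability vector on $[d]$ |
| $\xi,\ D$ | the smoothness and the effective number of bins |
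| $k$ | the number of records per user |
| $R,\ n$ | the number of rounds and of users per round |
| $r$ | $\log n/\log D$ |
| $\alpha$ | the upper bound on the Byzantine fraction |
| $\langle p,P\rangle$ | $\sum_z p(z)P(z)$ |

All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute unless we say that $R$ is fixed.

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal M(\mathbf Z)\in E]\le e^\epsilon\Pr[\mathcal M(\mathbf Z')\in E]+\delta$$
for every event $E$ and all inputs $\mathbf Z,\mathbf Z'$ that differ in one user's entire batch.

Generalized randomized response (GRR) on an alphabet $\mathcal Y$ keeps its input with probability $e^\epsilon/(e^\epsilon+|\mathcal Y|-1)$. Otherwise it outputs a uniformly random other symbol. It is $(\epsilon,0)$-DP.

### 2.2 The Shuffle Model

Each of the $R$ rounds involves a fresh cohort of $n$ users. Using its own coins and the earlier rounds, the analyzer announces a padding distribution and a randomizer $\mathcal R_u$ for each user $u$. A randomizer maps a batch to a finite multiset of messages from a countable set. The shuffler draws the padding independently and delivers its multiset union with all the users' messages.

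**Definition 1 (Admissible Protocol).** A protocol is *admissible* if, in every round and after every history, at least one of the following holds.

1. For every user $u$, the union of $\mathcal R_u(z)$ and the padding is $(\epsilon,\delta)$-DP in the batch $z$. The number of messages is unrestricted.
2. Every user sends one message, the padding has at most $n$ messages, and the shuffled output is $(\epsilon,\delta)$-DP.

The first case includes locally private protocols and protocols in which the padding supplies all the noise. The second includes the architecture of BRSM.

### 2.3 Smooth Histogram

Following [30], a histogram is *$\xi$-smooth* if $|f_j-f_{j+1}|\le\xi$ for all $j$. Smoothness enters our bounds only through the *effective number of bins*
$$D=\min\{d,\ \xi d^2\}.$$
Taking $\xi=1$ gives all histograms, with $D=d$.

### 2.4 Low-degree Functions

**Definition 2 (Degree).** A function on $X^k$ has *degree at most $s$* if it is a sum of functions that each depend on at most $s$ coordinates. Two distributions are *$s$-equivalent* if they give every such function the same expectation.

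### 2.5 Problem Definition

Each honest user holds $k$ independent draws from an unknown $\xi$-smooth histogram $f$. Let $\mathcal E_R$ be the infimum of all $\rho$ for which some admissible $R$-round protocol guarantees
$$\Pr[\|\hat f-f\|_1\le\rho]\ge0.9$$
for every such $f$ and every attack described in Section 3.1. Throughout the paper we assume
$$0<\alpha\le\tfrac1{200},\qquad D\ge\tfrac{3k}\alpha,\qquad \tfrac1D\le\epsilon\le1,\qquad 0\le\delta\le\tfrac1{100Rn},\qquad r\ge50. \tag{1}$$

**Theorem 1 (Optimal Error).** *Assume (1) and $D\ge(12k)^{4R}$.*

*(a) If $R=1$, then*
$$\mathcal E_1=\Theta\Big(\frac\alpha r+\frac\alpha{\sqrt k}\Big).$$

*(b) If $R\ge2$, then*
$$\mathcal E_R=\Omega\Big(\frac\alpha{(Rr)^{3/2}}+\frac\alpha{\sqrt k}\Big).$$

*(c) If $R\ge2$ and also $D\ge\exp((k/\alpha)^{10})$, then*
$$\mathcal E_R=O\Big(\frac\alpha{r^{3/2}}+\frac\alpha{\sqrt k}\Big).$$

Theorem 1 follows from Theorems 4, 6 and 8. Table 2 summarizes it.

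**Table 2: Optimal error under the assumptions of Theorem 1**

| Model | Error | Users for error $O(\alpha/\sqrt k)$ |
|---|---|---|
| Trusted curator | $\alpha/\sqrt k$ | $D^{O(1)}$ |
| One round | $\alpha/r+\alpha/\sqrt k$ | $D^{\Theta(k^{1/2})}$ |
| Fixed $R\ge2$ | $\alpha/r^{3/2}+\alpha/\sqrt k$ | $D^{\Theta(k^{1/3})}$ |

Part (b) also shows that polynomially many users need $\Omega(\min\{k^{1/3},\log D/\log(12k)\})$ rounds to match the curator.

## 3 THREAT MODEL

### 3.1 Attackers' Capabilities

In each round, the adversary selects at most $\alpha n$ users before the cohort's data are drawn. It then chooses their batches, knowing $f$, the earlier rounds and the honest batches. It may act differently in different rounds. All users then run their randomizers.

This is *input poisoning*, which remains possible even if every report is verified cryptographically, as in [21]. Our lower bounds also hold against users who forge messages. Our upper bounds do not cover such users.

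### 3.2 Hidden Cluster Attack (HCA)

The attack has two parts. *Masking* removes the honest signal from all low-degree statistics. *Hiding* prevents the analyzer from using statistics of higher degree.

**3.2.1 Masking.** A labeling $v:X\to\{\pm1\}$ is *balanced* if it takes both values equally often. Put
$$f_{\theta,v}(x)=\frac{1+\theta v(x)}{|X|}.$$
Canceling the bias $\theta$ is not enough for the attackers. If one round reveals $v$ up to sign, the next round can ask every user for the average of $v$ over its batch. The attackers must therefore conceal $v$ itself.

**Theorem 2 (Masking).** *There is an absolute constant $c_1>0$ with the following property. Let $X$ be a finite set of even size, let $s\ge1$ be an integer, and let $0<a\le1/2$ and $0\le\theta\le c_1a/s^{3/2}$. Then there is a distribution $Q$ on $X^k$ such that, for every balanced $v$, some distribution*
$$P_v\ge(1-a)f_{\theta,v}^{\otimes k}$$
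*is $s$-equivalent to $Q$. If $|X|=2$, the same holds for all $0\le\theta\le a/(3s)$.*

The proof, in Appendix A.1, compares honest batches with batches drawn from a pool of at most $3s^3$ values.

**3.2.2 Hiding.** Repeated values are easy to notice. The attack therefore replaces each value by a secret cluster of $B$ values.

Let $g=(g_b)_{b\in[B]}$ be independent uniform permutations of $X$. Let $\mathsf L_g$ be the Markov kernel that sends $x\in X$ to $(b,g_b(x))\in[B]\times X$, with $b$ uniform. It acts independently on the records of a batch.

**Theorem 3 (Hiding).** *Let $P$ and $Q$ be $s$-equivalent distributions on $X^k$, and let $B\ge16k^4$. For every fixed $\phi:([B]\times X)^k\to[-1,1]$,*
$$\mathbb E_g\,|\langle\phi,\mathsf L_g(P-Q)\rangle|\le2B^{-s/8}.$$

The proof is in Appendix A.2.

### 3.3 Trade-off among Users, Rounds and Error

The analyzer may learn the clusters from the messages of a round. That knowledge arrives after the round's randomizers have been fixed. HCA uses $R$ nested levels of clusters and moves to the next level in each round.

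**Theorem 4 (Lower Bound).** *Assume (1) and $D\ge(12k)^{4R}$. Then $\mathcal E_R=\Omega(\alpha/(Rr)^{3/2}+\alpha/\sqrt k)$. If $R=1$, then also $\mathcal E_1=\Omega(\alpha/r)$.*

The proof is in Appendix A.3.

## 4 DEFENSE FRAMEWORK

### 4.1 Reporting by Users

Users first merge the bins into consecutive intervals of length
$$w=\max\{1,\lfloor\alpha/(\xi d\sqrt k)\rfloor\},$$
where the last interval may be shorter. There are $d'\le3D\sqrt k/\alpha\le D^2$ intervals. Spreading each interval's mass evenly changes $f$ by at most $d\xi(w-1)\le\alpha/\sqrt k$ in $\ell_1$. It therefore suffices to estimate an arbitrary histogram on $[d']$, which we again call $f$.

In each round, a user applies a randomized map $T:[d']^k\to\mathcal Y$ that ignores the order of its records. It sends the result through GRR. There is one message per user and no padding, so both cases of Definition 1 hold with $\delta=0$.

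### 4.2 Fitting by the Analyzer

A *contamination of $f$* is an exchangeable distribution
$$P=(1-\alpha)f^{\otimes k}+\alpha A,$$
where $A$ is a distribution on batches. Let $\hat q$ be the usual unbiased GRR frequency estimate, and put
$$\zeta=\frac{80|\mathcal Y|^{3/2}}{\epsilon\sqrt n}.$$
We say that a distribution $P$ *fits* if $\|TP-\hat q\|_1\le\zeta$.

The *tuple map* outputs
$$s=\min\{k,\lfloor r/50\rfloor\}$$
records of the batch, sampled in order without replacement.

**Theorem 5 (Fitting Guarantee).** *Assume (1).*

*(a) With probability at least $0.95$, some contamination of the true histogram fits.*

*(b) If $T$ is the tuple map and two exchangeable distributions $P,P'$ fit, then $|\langle p,P-P'\rangle|\le D^{-19}$ for every $p$ of degree at most $s$ with $|p|\le1$.*

The proof is in Appendix A.4. If a fitting step has no solution, our protocols output an arbitrary histogram.

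## 5 MF: A BASELINE PROTOCOL FOR ONE ROUND

In *moment fitting* (MF), users apply the tuple map. The analyzer outputs any histogram that has a fitting contamination.

Two histograms that are far apart disagree on some set of bins. A bounded polynomial of degree $s$ in the fraction of a batch inside that set can have slope $\Omega(s)$. Byzantine users change its expectation by at most $\alpha$, so they can conceal a difference of only $O(\alpha/s)$ as long as $s\le\sqrt k$.

**Theorem 6 (Utility of MF).** *Under (1), MF has error $O(\alpha/r+\alpha/\sqrt k)$ with probability at least $0.95$.*

The proof is in Appendix A.5.

## 6 MF\*: AN OPTIMIZED PROTOCOL FOR TWO ROUNDS

### 6.1 Design Rationale

With a second round available, the first round only has to produce a list of candidates. Attackers who create uncertainty in very many directions must make some pairs of bins occur together unusually often. An honest batch almost never contains such a *heavy pair*.

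The analyzer discounts batches with heavy pairs. It cannot inspect a batch, but it can evaluate the expectation of any bounded low-degree function, even one chosen after the round has ended.

### 6.2 Heavy Pair Detection

Let $\mathcal H$ be a symmetric relation on a finite set. A list is *$\mathcal H$-free* if no two entries in distinct positions are related. We use the following published result.

**Fact 1 ([4, 24] with [6]).** *For every $\mathcal H$ and every length $t$, there is a function $\chi$ from lists of length $t$ to $[0,1]$, of degree $O(t^{2/3})$, that equals $1$ on $\mathcal H$-free lists and is at most $1/8$ on all other lists.*

Indeed, a quantum walk finds a related pair, if one exists, with probability at least $7/8$ using $O(t^{2/3})$ queries [4, 24]. Two more queries verify the pair. By the polynomial method [6], the probability of finding no pair has degree at most twice the number of queries.

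**Theorem 7 (Candidate List).** *Assume (1). Whenever the event of Theorem 5(a) holds for the tuple map, the analyzer can compute a list $\mathcal L$ of at most $\exp((k/\alpha)^{10})$ histograms, one of which is within a known distance*
$$\rho=O(\alpha/r^{3/2}+\alpha/\sqrt k)$$
*of $f$ in $\ell_1$.*

The construction and proof are in Appendix A.6.

### 6.3 Candidate Selection

**Algorithm 1: MF\***

1. Run the first round with the tuple map, and compute $\mathcal L$ and $\rho$ as in Theorem 7.
2. For all $h,h'\in\mathcal L$, announce the set $E_{h,h'}=\{x:h(x)>h'(x)\}$.
3. Each second-round user draws a uniform pair $(h,h')\in\mathcal L^2$. It sends through GRR the pair and the number of its records in $E_{h,h'}$.
4. Output any histogram within $\rho$ of $\mathcal L$ that has a contamination fitting the second round.

**Theorem 8 (Utility of MF\*).** *Assume (1) and $D\ge\exp((k/\alpha)^{10})$. Then MF\* has error $O(\alpha/r^{3/2}+\alpha/\sqrt k)$ with probability at least $0.9$.*

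The proof is in Appendix A.7.

## 7 RELATED WORK

Manipulation of locally private histograms was analyzed by Cheu et al. [11], Acharya et al. [3], and Chhor and Sentenac [13]. Their bounds concern one record per user and corrupted messages. In the shuffle model, Balcer et al. [5] study privacy when users drop out. Defenses against poisoning use smoothness [30], new randomizers [23], an augmented shuffler [26], or hierarchies of user groups [31]. They do not address the gain available from batches.

Qiao and Valiant [28] introduced learning from untrusted batches, and the $\alpha/\sqrt k$ lower bound is theirs. Efficient algorithms appear in [10, 18]. Batches have also been studied under central privacy [19], under local privacy without attackers [2], and for univariate means under federated privacy with contamination [27]. To our knowledge, the optimal error from poisoned batches was not previously known for histograms in the shuffle model.

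The closest lower bound technique is that of Dagan and Feldman [14], who combine moment matching with a random shift against one-round local protocols. Moment matching was used earlier for robust estimation in [17]. Theorem 3 follows the idea of Sherstov's pattern matrices [29]. The passage from privacy to bounded queries follows [9, 12, 20]. Small-range distributions, and interpolation in the reciprocal of their range, are due to Zhandry [32] and are closely related to the collision lower bound [1]. The additional step in Theorem 2 is to obtain pointwise domination by one distribution that does not depend on the labeling.

MF\* combines quantum walks [4, 24], the use of covariance to locate unreliable directions [16, 22], and selection by Scheffé sets [15].

## 8 CONCLUSION

We determined, up to constant factors, the optimal error of admissible shuffle protocols with any fixed number of rounds, under input poisoning and on sufficiently large domains. In that setting, polynomially many users recover only a constant factor of the benefit of malicious user detection. A second round changes the exponent of the trade-off, and any fixed number of further rounds leaves it unchanged.

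Several cases remain open. We do not know the exact dependence on a growing $R$, or the two-round rate when $D$ is only polynomial in $k$. The lower bound does not cover multi-message protocols whose privacy relies on other users. It also does not cover users who speak in several rounds, a setting in which general secure computation becomes possible [7].

## REFERENCES

[1] S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*, 2004.

[2] J. Acharya, Y. Liu, and Z. Sun. Discrete distribution estimation under user-level local differential privacy. arXiv:2211.03757.

[3] J. Acharya, Z. Sun, and H. Zhang. Robust testing and estimation under manipulation attacks. arXiv:2104.10740.

[4] A. Ambainis. Quantum walk algorithm for element distinctness. *SIAM J. Comput.*, 2007.

[5] V. Balcer, A. Cheu, M. Joseph, and J. Mao. Connecting robust shuffle privacy and pan-privacy. *SODA*, 2021.

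[6] R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

[7] A. Beimel, I. Haitner, K. Nissim, and U. Stemmer. On the round complexity of the shuffle model. *TCC*, 2020.

[8] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. *SOSP*, 2017.

[9] L. Chen, B. Ghazi, R. Kumar, and P. Manurangsi. On distributed differential privacy and counting distinct elements. *ITCS*, 2021.

[10] S. Chen, J. Li, and A. Moitra. Efficiently learning structured distributions from untrusted batches. *STOC*, 2020.

[11] A. Cheu, A. Smith, and J. Ullman. Manipulation attacks in local differential privacy. *IEEE S&P*, 2021.

[12] A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

[13] J. Chhor and F. Sentenac. Robust estimation of discrete distributions under local differential privacy. arXiv:2202.06825.

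[14] Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

[15] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[16] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[17] I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[18] A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. *ICML*, 2020.

[19] G. Kamath, M. Majid, A. Moitra, A. Mouzakis, and J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.

[20] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

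[21] F. Kato, Y. Cao, and M. Yoshikawa. Preventing manipulation attack in local differential privacy using verifiable randomization mechanism. *DBSec*, 2021.

[22] K. Lai, A. Rao, and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.

[23] X. Li et al. Robust single-message shuffle differential privacy protocol for accurate distribution estimation. arXiv:2603.05073.

[24] F. Magniez, A. Nayak, J. Roland, and M. Santha. Search via quantum walk. *SIAM J. Comput.*, 2011.

[25] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[26] T. Murakami, Y. Sei, and R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. arXiv:2504.07362.

[27] J. Ng, T. Berrett, and Y. Yu. Federated differential privacy with batch contamination. arXiv:2611.23551.

[28] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.

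[29] A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 2011.

[30] L. Wang, Q. Ye, H. Hu, K. Huang, and X. Meng. Byzantine-robust histogram estimation in the shuffle model. Manuscript, 2023.

[31] S. Wang et al. Defense against poisoning attacks under shuffle-DP. *Proc. ACM Manag. Data*, 2026.

[32] M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

## A APPENDIX

### A.1 Proof of Theorem 2

We first prove a version of the interpolation in [32] with an adjustable range.

**Lemma 1.** *If $\varphi$ is a complex polynomial of degree at most $s$ and $t\in[1,s]$, then*
$$|\varphi(0)|\le e^{6t}\max\{|\varphi(1/J)|:J\in\mathbb Z,\ 1\le J\le3s^3/t^2\}.$$

*Proof.* For $i=0,\dots,s$, put
$$x_i=\frac{2s^3}{t^2+i^2},\qquad J_i=\lfloor x_i\rfloor+s-i.$$
Then $1\le J_i\le3s^3/t^2$ and $|J_i-J_j|\ge|x_i-x_j|$. Also,
$$(J_i/x_i)^s\le e^{s^2/x_i}=e^{(t^2+i^2)/(2s)}.$$
Lagrange interpolation gives $\varphi(0)=\sum_i\lambda_i\varphi(1/J_i)$, where
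$$|\lambda_i|=\prod_{j\ne i}\frac{J_i}{|J_i-J_j|}\le e^{(t^2+i^2)/(2s)}\prod_{j\ne i}\frac{t^2+j^2}{|j^2-i^2|}.$$
We have $\prod_{j\ge1}(1+t^2/j^2)=\sinh(\pi t)/(\pi t)\le e^{\pi t}$. For $i\ge1$,
$$\prod_{\substack{1\le j\le s\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac{2(s!)^2}{(s-i)!\,(s+i)!}=2\prod_{l=1}^i\Big(1-\frac i{s+l}\Big)\le2e^{-i^2/(2s)}.$$
Hence $|\lambda_0|\le e^{(\pi+1/2)t}$ and $|\lambda_i|\le2(t/i)^2e^{(\pi+1/2)t}$ for $i\ge1$. Their sum is at most $(1+\pi^2t^2/3)e^{(\pi+1/2)t}\le e^{6t}$. ∎

*Proof of Theorem 2.* Let the permutations of $X$ act simultaneously on all coordinates of $X^k$. For a real function $p$ on $X^k$, define
$$\|p\|_*=\max_{\text{orbits }O}\frac1{|O|}\sum_{z\in O}|p(z)|.$$
Every invariant distribution $\Lambda$ satisfies $\langle|p|,\Lambda\rangle\le\|p\|_*$.

Fix a balanced $v$ and write $H_\theta=f_{\theta,v}^{\otimes k}$. We claim that, for $\theta$ as in the theorem,
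$$|\langle p,H_\theta-H_0\rangle|\le a\|p\|_*\quad\text{for all }p\text{ of degree at most }s. \tag{2}$$
To prove this, normalize so that $\|p\|_*=1$.

**Small ranges.** Define $S_{J,\theta}$ by drawing $y_1,\dots,y_J$ independently from $f_{\theta,v}$ and returning $(y_{j_1},\dots,y_{j_k})$, with independent uniform indices in $[J]$.

Any $m\le s$ of these indices induce a given partition into $b$ classes with probability
$$J^{-(m-b)}\prod_{l=0}^{b-1}(1-l/J).$$
Given the partition, the law of the corresponding records does not depend on $J$. Therefore
$$\langle p,S_{J,\theta}\rangle=F(\theta,1/J)$$
for a polynomial $F$ of degree at most $s$ in its second argument. When that argument is zero, only the partition into singletons contributes. Thus $F(\theta,0)=\langle p,H_\theta\rangle$.

**Imaginary bias.** With $y_1,\dots,y_J$ uniform,
$$F(\theta,1/J)=\mathbb E\Big[p(y_{j_1},\dots,y_{j_k})\prod_{j=1}^J(1+\theta v(y_j))\Big].$$
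This identity between polynomials also holds for complex $\theta$. Since $S_{J,0}$ is invariant, for real $\tau$ we get
$$|F(\mathrm i\tau,1/J)|\le(1+\tau^2)^{J/2}.$$
Put $G(w)=F(ws^{-3/2},0)$. For real $u$, let $\tau=us^{-3/2}$ and apply Lemma 1.

- If $|u|\le s^{3/2}$, take $t=\max\{1,|u|^{2/3}\}$. Then $|G(\mathrm iu)|\le e^{6t+1.5u^2/t^2}\le e^{7.5t}$.
- If $|u|>s^{3/2}$, take $t=s$ and use $\ln(1+\tau^2)\le3|\tau|^{2/3}$. Then $|G(\mathrm iu)|\le e^{6s}(1+\tau^2)^{3s/2}\le e^{10.5|u|^{2/3}}$.

In both cases, $|G(\mathrm iu)|\le\exp(8+11|u|^{2/3})$.

**Real bias.** On the closed right half-plane, the principal branch satisfies $\operatorname{Re}w^{2/3}\ge|w|^{2/3}/2$. The function $G(w)e^{-22w^{2/3}}$ is therefore bounded by $e^8$ on the imaginary axis and tends to zero at infinity. By the maximum principle, it is bounded by $e^8$ throughout the half-plane.

The same argument applies to $G(-w)$. Hence $|G|\le e^{30}$ on the unit disc, and Schwarz's lemma gives $|G(w)-G(0)|\le2e^{30}|w|$ there. This proves (2) with $c_1=e^{-30}/2$.

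If $|X|=2$, then $(H_\tau+H_{-\tau})/2$ is invariant. The polynomial $\tau\mapsto\langle p,H_\tau\rangle$ has degree at most $s$ and is bounded by $2$ on $[-1,1]$. By Bernstein's inequality, its derivative is at most $3s$ in absolute value on $[-1/2,1/2]$. This proves (2) for $\theta\le a/(3s)$.

**Duality.** The norm dual to $\|\cdot\|_*$ is $\sum_O|O|\max_{z\in O}|\nu(z)|$. By (2) and the Hahn–Banach theorem, some signed measure $\nu$ of dual norm at most $a$ agrees with $H_\theta-H_0$ on all functions of degree at most $s$. In particular, $\nu$ has total mass zero, and $|\nu|\le a\Lambda$ for some invariant distribution $\Lambda$. Set
$$P_v=(1-a)H_\theta+a\Lambda-(1-a)\nu,\qquad Q=(1-a)H_0+a\Lambda.$$
These are $s$-equivalent distributions, and $P_v\ge(1-a)H_\theta$.

Every other balanced labeling is obtained from $v$ by a permutation of $X$. Applying that permutation to $P_v$ gives the required distribution and leaves $Q$ unchanged. ∎

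### A.2 Proof of Theorem 3

Let $\Delta=P-Q$. For $\mathbf b\in[B]^k$, put
$$\psi_{\mathbf b}(g)=\sum_{x\in X^k}\Delta(x)\,\phi\big((b_l,g_{b_l}(x_l))_{l\le k}\big).$$
Then $|\psi_{\mathbf b}|\le2$ and $\langle\phi,\mathsf L_g\Delta\rangle=\mathbb E_{\mathbf b}\psi_{\mathbf b}(g)$.

Given $\mathbf b$ and $\mathbf b'$, call a position $l$ *shared* if $b_l$ also occurs elsewhere in the concatenated list $(\mathbf b,\mathbf b')$.

Suppose that at most $s$ positions are shared. Average over the permutations $g_{b_l}$ at the unshared positions. They do not occur in $\psi_{\mathbf b'}$. For each fixed $x$, their values $g_{b_l}(x_l)$ are independent and uniform. The averaged $\phi$ therefore depends on at most $s$ coordinates of $x$, so its integral against $\Delta$ is zero. Hence $\mathbb E_g[\psi_{\mathbf b}\psi_{\mathbf b'}]=0$.

If more than $s$ positions are shared, then at least $j=\lceil(s+1)/2\rceil$ entries of the concatenated list repeat an earlier entry. For independent uniform $\mathbf b,\mathbf b'$, this has probability at most
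$$\binom{2k}j\Big(\frac{2k}B\Big)^j\le\Big(\frac{4k^2}B\Big)^j\le B^{-s/4}.$$
Thus $\mathbb E_g\langle\phi,\mathsf L_g\Delta\rangle^2\le4B^{-s/4}$, and the Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proof of Theorem 4

**Privacy gives bounded queries.** Fix a round, a history and a user $u$. There are a channel $W_u$ and a measure $\mu_u$ of total mass at most $2en$ such that
$$W_u(E\mid z)\le\mu_u(E)+\delta\quad\text{for all }E\text{ and }z. \tag{3}$$

- In the first case of Definition 1, let $W_u$ output the user's messages together with the padding. Let $\mu_u$ be $e^\epsilon$ times its output law on a fixed batch.
- In the second case, let $W_u=\mathcal R_u$. Let $\mu_u(y)$ be $e^\epsilon$ times the probability that message $y$ appears in the shuffled output on a fixed dataset. Replace user $u$'s batch by $z$, and apply privacy to the event that some message in $E$ appears. This gives (3).

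Put $\phi_y(z)=\min\{1,W_u(y\mid z)/\mu_u(y)\}$, with $\phi_y=0$ if $\mu_u(y)=0$. By (3), $\sum_y(W_u(y\mid z)-\mu_u(y))_+\le\delta$. For all distributions $P,Q$ on batches, it follows that
$$\|W_u(P-Q)\|_1\le\sum_y\mu_u(y)\,|\langle\phi_y,P-Q\rangle|+2\delta. \tag{4}$$
The round's output is the union of $W_u$'s output and independent messages. Changing the users' input law from $P$ to $Q$ one user at a time therefore changes the output law by at most $\sum_u\|W_u(P-Q)\|_1$ in $\ell_1$.

**Smooth embedding.** Let $X_0$ have size $d_0\le D/32$, and put $h=\lfloor d/(2d_0)\rfloor\ge d/(4d_0)$. Give each point of $X_0$ its own run of $2h$ bins. Spread its mass over that run with weights $(h-|j|)/h^2$, for $-h<j\le h$.

This Markov kernel preserves $\ell_1$ distances. If all masses on $X_0$ are at most $2/d_0$, then adjacent frequencies differ by at most
$$\frac2{d_0h^2}\le\frac{32d_0}{d^2}\le\xi.$$
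We may therefore construct the histograms and attacks on $X_0$, and absorb the kernel into the randomizers.

**The instance.** Put
$$B=\lfloor(D/64)^{1/R}\rfloor,\qquad s=\lceil48Rr\rceil,\qquad a=\alpha/2.$$
The assumption on $D$ gives $B\ge16k^4$ and $B\ge D^{1/(2R)}$. Hence $B^{s/8}\ge n^3\ge600Rn^2$. Let $\theta=c_1a/s^{3/2}$, or $\theta=a/(3s)$ if $R=1$.

Set $X_R=\{\pm1\}$ and $X_{i-1}=[B]\times X_i$, so that $|X_0|=2B^R\le D/32$. Draw independent families $g^i=(g^i_b)_{b\in[B]}$ of uniform permutations of $X_i$, for $1\le i\le R$. Define balanced labelings by
$$v_R(x)=x,\qquad v_{i-1}(b,g^i_b(x))=v_i(x).$$
The labeling $v_i$ depends only on $g^{i+1},\dots,g^R$. Moreover, $\mathsf L_{g^i}f_{\theta,\sigma v_i}=f_{\theta,\sigma v_{i-1}}$ for $\sigma=\pm1$.

The true histogram is $f_{\theta,\sigma v_0}$, with $\sigma$ uniform. Let $Q_i$ and $P_{\sigma v_i}$ be given by Theorem 2 on $X_i$. In round $i$, compare two experiments in which the batches are independent with the following laws:
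$$\text{real: }\ \mathsf L_{g^1}\cdots\mathsf L_{g^i}P_{\sigma v_i},\qquad\qquad\text{ideal: }\ \mathsf L_{g^1}\cdots\mathsf L_{g^i}Q_i.$$
The real law dominates $(1-a)f_{\theta,\sigma v_0}^{\otimes k}$. The adversary produces it by corrupting each user independently with probability $a$. It exceeds its budget in some round with probability at most $Re^{-\alpha n/6}<0.01$.

**Indistinguishability.** Let hybrid $i$ use the ideal law in rounds $1,\dots,i$ and the real law afterwards. We compare the joint laws of $\sigma$, all the permutations and the transcript.

Hybrids $i-1$ and $i$ differ only in how round $i$ is generated. In both, $g^i$ is independent of $\sigma$, the other families and the history before round $i$, jointly. Condition on all of these. This fixes the functions $\phi_y$, the outer kernels $\mathsf L_{g^1},\dots,\mathsf L_{g^{i-1}}$, and the pair $P_{\sigma v_i},Q_i$.

Apply Theorem 3 to each $\phi_y$ composed with the outer kernels. By (4), the two hybrids have total variation distance at most $n(2enB^{-s/8}+\delta)$. Summing over the rounds shows that the real and ideal experiments are within $0.02$.

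In the ideal experiment, $\sigma$ is independent of the permutations and the transcript. The two possible histograms are at distance $2\theta$, so the error is below $\theta$ with probability at most $1/2$. Against an adversary that respects its budget, this probability is at most $0.53$. Hence $\mathcal E_R\ge\theta$.

**The term $\alpha/\sqrt k$.** This is the argument of [28]. Take $|X_0|=2$ and $\theta=a/(2\sqrt k)$, and define $H_{\pm\theta}$ as in Appendix A.1. Comparing each with $H_0$ in $\chi^2$-divergence shows that their total variation distance is at most $\sqrt{(1+\theta^2)^k-1}\le a$.

Thus $(1-a)\max\{H_\theta,H_{-\theta}\}$ has mass at most one, and a single distribution dominates it. The adversary can produce that distribution under either histogram in every round. Hence $\mathcal E_R\ge\theta$ again. ∎

### A.4 Proof of Theorem 5

(a) Give weight $1/n$ to $f^{\otimes k}$ for each honest user, and weight $1/n$ to each Byzantine batch in random order. The resulting distribution $P$ is a contamination of $f$.

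The honest reports are independent. Their counts, divided by $n$, have expected $\ell_1$ deviation at most $\sqrt{|\mathcal Y|/n}$ from their mean. The same holds for the Byzantine reports, conditionally on their batches. Debiasing GRR multiplies the deviation by
$$\frac{e^\epsilon+|\mathcal Y|-1}{e^\epsilon-1}\le\frac{2|\mathcal Y|}\epsilon.$$
Thus $\mathbb E\|\hat q-TP\|_1\le\zeta/20$, and Markov's inequality applies.

(b) Fix a batch $z^0$. For $S\subseteq[k]$, define
$$p_S(z)=\sum_{I\subseteq S}(-1)^{|S\setminus I|}\,p(z_I,z^0_{[k]\setminus I}).$$
Then $p=\sum_Sp_S$. Each $p_S$ depends only on $z_S$, is bounded by $2^{|S|}$, and vanishes if $|S|>s$.

All marginals of $P$ and $P'$ on at most $s$ coordinates are within $2\zeta$ in $\ell_1$. Since $|\mathcal Y|\le D^{2s}$, assumption (1) gives
$$|\langle p,P-P'\rangle|\le2\zeta(2k+1)^s\le D^{4s+2-r/2}\le D^{-19}.\qquad∎$$

### A.5 Proof of Theorem 6

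For a polynomial $q$, write $\beta_q(u)=\mathbb E\,q(\mathrm{Bin}(k,u)/k)$.

**Lemma 2.** *Let $\alpha\le1/200$, $s\ge1$ and $u,u'\in[0,1]$. Suppose that $|\beta_q(u)-\beta_q(u')|\le4\alpha$ for every polynomial $q$ of degree at most $s$ that is a nondecreasing map from $[0,1]$ to $[0,1]$. Then $|u-u'|=O(\alpha/\min\{s,\sqrt k\})$.*

*Proof.* If $\min\{s,\sqrt k\}<100$, take $q(x)=x$. Otherwise, let $m$ be the largest odd integer at most $\min\{s,\sqrt k\}/10$. With $T_m$ the Chebyshev polynomial, put
$$\kappa(x)=\Big(\frac{T_m(x)}{mx}\Big)^2,\qquad q(x)=\frac m4\int_{-1}^{x-u}\kappa(y)\,dy.$$
Since $|T_m(x)|=|\sin(m\arcsin x)|$, we have $\kappa(x)\le\min\{1,(mx)^{-2}\}$ on $[-1,1]$, and $\kappa(x)\ge4/\pi^2$ for $|x|\le1/m$. Thus $q$ is an allowed polynomial, and its slope is at least $m/10$ within distance $1/m$ of $u$.

For $Z\sim\mathrm{Bin}(k-1,y)$,
$$\beta_q'(y)=k\,\mathbb E\big[q((Z+1)/k)-q(Z/k)\big]\ge0.$$
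By Chebyshev's inequality, with probability at least $3/4$ the interval $[Z/k,(Z+1)/k]$ lies within $2/\sqrt k\le1/(2m)$ of $y$. Hence $\beta_q'(y)\ge m/20$ whenever $|y-u|\le1/(2m)$. It follows that
$$4\alpha\ge\frac m{20}\min\Big\{|u-u'|,\frac1{2m}\Big\}.$$
Since $4\alpha<1/40$, we obtain $|u-u'|\le80\alpha/m$. ∎

If $P,P'$ are contaminations of $f,f'$ and $0\le p\le1$, then
$$|\langle p,P-P'\rangle|\le\alpha\quad\Longrightarrow\quad|\langle p,f^{\otimes k}-f'^{\otimes k}\rangle|\le\frac{2\alpha}{1-\alpha}\le4\alpha. \tag{5}$$

*Proof of Theorem 6.* Assume the event of Theorem 5(a), and let $f'$ be the output. Put $E=\{x:f(x)>f'(x)\}$. A polynomial of degree at most $s$ in the fraction of records in $E$ has degree at most $s$ as a function of the batch. Theorem 5(b), implication (5) and Lemma 2 give
$$\|f-f'\|_1=2\big(f(E)-f'(E)\big)=O\big(\alpha/\min\{s,\sqrt k\}\big).$$
Finally, $\min\{s,\sqrt k\}=\Theta(\min\{r,\sqrt k\})$. ∎

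**The curator benchmark.** For completeness, we give the standard argument. Score a candidate $f'$ by the maximum, over sets $E$ and integers $j$, of the absolute difference between $\Pr[\mathrm{Bin}(k,f'(E))\ge j]$ and the fraction of batches with at least $j$ records in $E$. The score has sensitivity $1/n$.

Run the exponential mechanism [25] on an $\alpha/(10k)$-net of the histograms on $[d']$, which has size $O(k/\alpha)^{d'}$. With $n=O(d'\log(k/\alpha)/(\alpha^2\epsilon))$ users, Hoeffding's inequality and a union bound show that both $f$ and the output have score at most $2\alpha$ with probability $0.9$. A nondecreasing map into $[0,1]$ is a mixture of threshold functions and constants. Lemma 2 with $s=k$ therefore gives error $O(\alpha/\sqrt k)$.

### A.6 Proof of Theorem 7

Let $P=(1-\alpha)f^{\otimes k}+\alpha A$ be a fitting contamination of $f$, and note that $A$ is exchangeable. The analyzer chooses any exchangeable $P'$ that fits. Let $\mu$ and $\mu_2$ be the one-record and two-record marginals of $P'$. Put
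$$\gamma=\alpha^2/k,\qquad L=6k^2/\gamma,\qquad\mathcal H=\{(x,y):\mu_2(x,y)>L\mu(x)\mu(y)\}.$$
Then $\mu^{\otimes2}(\mathcal H)\le1/L$.

The one-record marginal of $P$ dominates $f/2$, and by Theorem 5(b) it is within $D^{-19}\le1/L$ of $\mu$. Hence
$$f^{\otimes2}(\mathcal H)\le12/L.$$
An honest batch is therefore $\mathcal H$-free except with probability at most $\binom k2\cdot12/L\le\gamma$.

**Step 1: the weights.** Let $\ell$ be a power of two with $2\le\ell\le\sqrt k$. For a batch $z$ and $0\le j\le\log_2\ell$, let $Z_j$ consist of its first $\ell/2^j$ records. Using Fact 1, define
$$\omega(x)=\prod_{j=0}^{\log_2\ell}\chi(x,Z_j)\in[0,1].$$
The degrees of the factors form a geometric series, so $\omega$ has degree $O(\ell^{2/3})$ in $(x,z_1,\dots,z_\ell)$.

Choose the largest such $\ell$ for which this bound ensures $2\deg\omega+2\le s$. Then $\ell=\Theta(\min\{r^{3/2},\sqrt k\})$. If there is no such $\ell$, this minimum is $O(1)$, and the list containing only the output of MF suffices.

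Write $x'=z_{\ell+1}$ and $y'=z_{\ell+2}$. For an exchangeable distribution $S$, define
$$m_S(x)=\mathbb E_S[\omega(x')\mathbf 1_{x'=x}],\qquad K_S(x,y)=\mathbb E_S[\omega(x')\omega(y')\mathbf 1_{x'=x,\,y'=y}].$$
The analyzer computes $m=m_{P'}$ and $K=K_{P'}$. Put
$$\bar m=(1-\alpha)f+\alpha m_A,\qquad\bar K=(1-\alpha)ff^\top+\alpha K_A.$$
Every signed sum of the entries of $m_S$ or $K_S$ is the expectation of a function of degree at most $s$ that is bounded by one. On $\mathcal H$-free batches, both weights equal one. Theorem 5(b) therefore gives the entrywise bounds
$$\|m-\bar m\|_1\le2\gamma,\qquad\|K-\bar K\|_1\le2\gamma. \tag{6}$$

**Step 2: little weight remains on heavy pairs.** Let $Z_{1+\log_2\ell}$ be the empty list. Let $j^*$ be the least $j$ for which both $(x',Z_j)$ and $(y',Z_j)$ are $\mathcal H$-free. Each earlier scale contributes a factor of at most $1/8$, so
$$\omega(x')\omega(y')\le8^{-j^*}.$$
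If $(x',y')\in\mathcal H$ and $j^*=j$, then $(x',y')$ is the only heavy pair in the list $(x',y',Z_j)$. By exchangeability, this has probability at most
$$\binom{|Z_j|+2}2^{-1}\le\frac{2\cdot4^j}{\ell^2}.$$
Summing over $j$ gives $K_A(\mathcal H)\le4/\ell^2$. With (6), we obtain
$$K(\mathcal H)\le4\alpha/\ell^2+3\gamma. \tag{7}$$

**Step 3: bias forces covariance.** Let $v:[d']\to[-1,1]$, and put
$$Y=\frac1{k-\ell}\sum_{l>\ell}\omega(z_l)v(z_l).$$
Under $A$, we have $\mathbb EY=\langle m_A,v\rangle$ and $\mathbb EY^2\le v^\top K_Av+2/(k-\ell)$. Since $k-\ell\ge k/2$,
$$v^\top K_Av\ge\langle m_A,v\rangle^2-4/k.$$
Using $\bar m-f=\alpha(m_A-f)$, we get
$$v^\top(\bar K-\bar m\bar m^\top)v\ge\frac{1-\alpha}\alpha\langle\bar m-f,v\rangle^2-\frac{4\alpha}k.$$
By (6), replacing $\bar K,\bar m$ with $K,m$ changes the left side by at most $6\gamma$.

**Step 4: the remaining covariance has few large eigenvalues.** Let
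$$M=K\mathbf 1_{\mathcal H^c}-mm^\top,$$
where the indicator is applied entrywise. Since $0\le K\le\mu_2$ and $0\le m\le\mu$, we have $|M(x,y)|\le L\mu(x)\mu(y)$. Thus $M$ defines a symmetric operator on $L^2(\mu)$ with Hilbert–Schmidt norm at most $L$.

Let $V$ be the span of its eigenfunctions with eigenvalue above $\gamma$, and let $\Pi$ be the orthogonal projection onto $V$. Then
$$\dim V\le L^2/\gamma^2=36(k/\alpha)^8,\qquad v^\top Mv\le L\|\Pi v\|_{L^2(\mu)}^2+\gamma.$$
Combining this with (7) and Step 3 gives
$$\frac{1-\alpha}\alpha\langle\bar m-f,v\rangle^2\le\frac{4\alpha}k+\frac{4\alpha}{\ell^2}+10\gamma+L\|\Pi v\|^2_{L^2(\mu)}\le\frac{9\alpha}{\ell^2}+L\|\Pi v\|^2_{L^2(\mu)}.$$
Take square roots and use (6). By homogeneity, every real $v$ satisfies
$$\langle f-m,v\rangle\le\frac{5\alpha}\ell\|v\|_\infty+\sqrt L\,\|\Pi v\|_{L^2(\mu)}.$$
The right side is the support function of the compact convex set
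$$\{e+\mu w:\ \|e\|_1\le5\alpha/\ell,\ \ w\in V,\ \ \|w\|_{L^2(\mu)}\le\sqrt L\},$$
where $\mu w$ is the pointwise product. Hence $f-m$ belongs to this set.

**Step 5: the list.** The ball of radius $\sqrt L$ in $V$ has an $(\alpha/\ell)$-net of size at most
$$(3\sqrt L\,\ell/\alpha)^{\dim V}\le\exp((k/\alpha)^{10}).$$
Since $\|\mu w\|_1\le\|w\|_{L^2(\mu)}$, one of the vectors $m+\mu w$, with $w$ in the net, is within $6\alpha/\ell$ of $f$. Replace each of these vectors by a nearest histogram in $\ell_1$. The resulting list has the required property with $\rho=12\alpha/\ell$. ∎

### A.7 Proof of Theorem 8

With probability at least $0.9$, the event of Theorem 5(a) holds in both rounds. The true histogram is then feasible in step 4 of Algorithm 1.

Let $f'$ be the output. Choose $h,h'\in\mathcal L$ within $\rho$ of $f,f'$, respectively, and put $E=E_{h,h'}$. Let $P,P'$ be contaminations of $f,f'$ that fit the second round.

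We have $|\mathcal L|\le D$, so the second-round alphabet has size at most $D^3$. Each pair is selected with probability $|\mathcal L|^{-2}$. The laws of the number of records in $E$ under $P$ and $P'$ therefore differ in $\ell_1$ by at most
$$2\zeta|\mathcal L|^2\le160D^{7.5-r/2}\le\alpha.$$
By (5) and Lemma 2 with $s=k$, we get $|f(E)-f'(E)|=O(\alpha/\sqrt k)$. Consequently,
$$\|f-f'\|_1\le2\rho+2\big(h(E)-h'(E)\big)\le6\rho+2|f(E)-f'(E)|=O\Big(\frac\alpha{r^{3/2}}+\frac\alpha{\sqrt k}\Big).\qquad∎$$
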